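# Distance Estimation in General Metrics: the Exact Two-Way Constant and the Price of Fewer Rounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Two players hold points of a known $n$-point metric and must distinguish distance at most $r$ from distance more than $\alpha r$, using public randomness. Andoni and Krauthgamer proved that for $\alpha\le\log n$ the worst-case one-way and two-way communication is $\Theta(\frac{\log n}{\alpha})$. They asked whether sketching protocols can match this bound.

We sharpen their theorem and answer their question. Let $k=\lfloor\frac{\alpha+1}{2}\rfloor$, and suppose that $\alpha=o(\log n)$. We prove that the worst-case two-way complexity is $(1\pm o(1))\frac{\log_2 n}{k}$. This is the value suggested by the Erdős girth conjecture, but our proof is unconditional.

Up to lower-order terms, the one-way complexity lies between $\frac{\log_2 n}{k/2+1}$ and $\frac{\log_2 n}{\lfloor k/2\rfloor+1}$. These bounds agree when $k$ is even or tends to infinity. In the latter case, interaction saves a factor of exactly two asymptotically.

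Sketching is much more expensive. For large $n$ and all $k\le\frac{\log_2 n}{3\log_2\log_2 n}$, it needs at least $\log_2 n$ bits in total. At the top of this range, one-way protocols need only $O(\log\log n)$ bits.

## 1 Introduction

In the distance estimation problem, a metric space $\mathcal M$, a threshold $r>0$ and an approximation factor $\alpha\ge1$ are fixed in advance. Alice is given $x\in\mathcal M$ and Bob is given $y\in\mathcal M$. They must accept if $d_{\mathcal M}(x,y)\le r$ and reject if $d_{\mathcal M}(x,y)>\alpha r$.

Andoni and Krauthgamer [AK08] studied how hard this problem can be on $n$ points. They gave a one-way protocol with $O(\frac{\log n}{\alpha})$ bits for every metric; for large $\alpha$ it uses $\frac{16\log n}{\alpha}+O(1)$ bits. They also proved that expanders require $\Omega(\frac{\log n}{\alpha})$ bits, even with interaction. These bounds do not distinguish one-way from two-way protocols, and the upper bound does not cover sketching. This leaves the following question.

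**Question:** *How many bits does the hardest $n$-point metric require, and how does the answer depend on the type of protocol?*

**Three Types of Protocols.** In a *two-way* protocol the players talk freely. In a *one-way* protocol only Alice speaks, and Bob answers. In a *sketching* protocol each player sends one fixed-length message to a referee, who has no input, and the cost is the sum of the two lengths. All parties know the metric and share random bits. The error must be at most $1/3$ on every legal input.

We write $R^{\leftrightarrow}(n,\alpha)$, $R^{\to}(n,\alpha)$ and $R^{\parallel}(n,\alpha)$ for the three complexities, each maximized over all $n$-point metrics and all thresholds. Logarithms are to base 2, and throughout the paper
$$k=\Big\lfloor\frac{\alpha+1}{2}\Big\rfloor,\qquad L=\frac{\log n}{k}.$$
Thus $2k-1\le\alpha<2k+1$.

**The Girth Barrier.** The usual source of sharp lower bounds for approximate distances is a dense graph of girth at least $2k+2$ [Mat96, TZ05]. In any of its subgraphs, the endpoints of a deleted edge are at distance at least $2k+1$. However, adjacency in a graph of maximum degree $\Delta$ can be tested with $\log\Delta+O(1)$ bits by hashing. To reach a lower bound of $L$ by this route, one needs degree about $n^{1/k}$.

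The existence of such graphs is the girth conjecture of Erdős [Erd64]. It is known for $k=1,2,3,5$, while constructions for large $k$, such as [LUW95], lose a constant factor in the exponent. Our hard instances for two-way and one-way protocols have many short cycles, and so avoid this barrier.

### 1.1 Our Results

For two-way protocols we prove that, for all $n\ge2$ and $\alpha\ge1$,
$$R^{\leftrightarrow}(n,\alpha)=L\pm O(\log(L+2))$$
(Theorems 2.1 and 3.1). This determines the leading constant whenever the complexity tends to infinity. For fixed $\alpha$, the coefficient of $\log n$ is a step function that drops at the odd integers.

For one-way protocols we prove that, again for all $n\ge 2$ and $\alpha\ge 1$,
$$\frac{\log n}{k/2+1}-O(L^{6/7})\ \le\ R^{\to}(n,\alpha)\ \le\ \frac{\log n}{\lfloor k/2\rfloor+1}+O(\log(L+2))$$
(Theorems 2.1 and 3.2). Hence the one-way leading constant exceeds the two-way constant for every fixed $\alpha\ge5$. If $\alpha\to\infty$ and $\alpha=o(\log n)$, then
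$$R^{\leftrightarrow}(n,\alpha)=(2\pm o(1))\frac{\log n}{\alpha},\qquad R^{\to}(n,\alpha)=(4\pm o(1))\frac{\log n}{\alpha}.$$
For fixed odd $k\ge3$, a gap remains between our one-way bounds.

For sketching we show that $R^{\parallel}(n,\alpha)=\log n+\Theta(L)$ when $n$ is large and $k\le\frac{\log n}{3\log\log n}$ (Theorems 2.1 and 4.1). This resolves Open Problems 1 and 2 of [AK08]. General metrics do not have sketches of size $O(\frac{\log n}{\alpha})$, and sketching can cost exponentially more than one-way communication.

| | Protocol type | Upper bound | Lower bound | Qualifications |
|---|---|---|---|---|
| here | two-way | $\frac{\log n}{k}$ | $\frac{\log n}{k}$ | leading terms, $\alpha=o(\log n)$ |
| | one-way | $\frac{\log n}{\lfloor k/2\rfloor+1}$ | $\frac{\log n}{k/2+1}$ | leading terms, $\alpha=o(\log n)$ |
| | sketching | $O(\min\{\log n,n^{1/k}\})$ | $\Omega(\min\{\log n,n^{1/(2k)}\})$ | all $\alpha$, large $n$ |
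| [AK08] | one-way, two-way | $O(\frac{\log n}{\alpha})$ | $\Omega(\frac{\log n}{\alpha})$ | $\alpha\le\log n$ |
| | sketching | $O(\log n)$ | $\Omega(\frac{\log n}{\alpha})$ | $\alpha\le\log n$ |

Table 1: Worst-case communication over $n$-point metrics.

### 1.2 Related Work and Techniques

**Spanners and routing.** Our protocols adapt known tools. One is clustering by exponential shifts, due to Miller, Peng and Xu [MPX13], in the form that Elkin and Neiman [EN17] used for $(2k-1)$-spanners. The other is the landmark hierarchy behind the stretch-$(4j-5)$ routing scheme of Thorup and Zwick [TZ01]. Our main contribution is the pair of lower bounds in Section 3.

**Eigenvalues and diameter.** The lower bound of [AK08] uses expander mixing to compare close pairs with independent random pairs. We also use mixing, but our far pairs are about twice as distant as typical pairs. They come from Cayley graphs whose diameter nearly attains the eigenvalue bound of Chung [Chu89]. Atypically distant vertices in Ramanujan graphs, with ratio $4/3$, were found by Sardari [Sar15].

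For small $k$ we use the moment curve. Its unique-sum property is classical in work on Sidon sets and cycle-free graphs (cf. [BC62, Wen91]). For large $k$ we use the Ramanujan complexes of Lubotzky, Samuels and Vishne [LSV05b] in growing rank. Their injectivity radius was studied in [LM07].

A spectral bound alone cannot separate one-way from two-way protocols. For that purpose we build, inside these Cayley graphs, a family of sets of small diameter that sample every function well.

**Distance labeling.** Esperet, Harms and Kupavskii [EHK22] proved $n^{\Omega(1/\alpha)}$ lower bounds for sketches whose decoder must serve a whole class of graphs. Those bounds do not apply to a referee who knows the metric. Section 4 follows the counting approach of [Mat96, TZ05, EHK22], and also counts the possible referees. For problems other than distance estimation, gaps between one-way and simultaneous protocols were already known [BJKS02].

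### 1.3 Preliminaries

Call a pair *close* if $d_{\mathcal M}(x,y)\le r$, and *far* if $d_{\mathcal M}(x,y)>\alpha r$. In a graph, $\operatorname{dist}$ denotes hop distance and $B(x,t)$ is the closed ball of radius $t$.

For upper bounds we work in the graph whose edges are the close pairs. There, close pairs have $\operatorname{dist}\le1$ and far pairs have $\operatorname{dist}\ge2k$.

For lower bounds it suffices to construct a graph on at most $n$ vertices in which edges are hard to distinguish from pairs with $\operatorname{dist}\ge2k+1$. We can then pad it with isolated vertices, take the metric $\min\{\operatorname{dist},2k+1\}$, and set $r=1$.

For a finite set $Z$, norms and inner products of functions on $Z$ refer to the uniform probability measure. We write $\rho(A)=|A|/|Z|$.

## 2 Protocols for Arbitrary Metrics

**Theorem 2.1.** *For all $n\ge2$ and $\alpha\ge1$:*

1. $R^{\leftrightarrow}(n,\alpha)\le L+O(\log(L+2))$.
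2. $R^{\to}(n,\alpha)\le\frac{\log n}{\lfloor k/2\rfloor+1}+O(\log(L+2))$.
3. $R^{\parallel}(n,\alpha)\le\min\{\log n+2L+O(1),\ O(n^{1/k})\}$.

Give each vertex $v$ an independent exponential shift $\delta_v$ of rate $\beta=\ln(20n)/k$. Let
$$\phi(x)=\max_v\,(\delta_v-\operatorname{dist}(x,v)),$$
and let $c(x)$ be a maximizer. The function $\phi$ is 1-Lipschitz. For $w\ge0$, define the list
$$\Lambda_w(y)=\{v\in B(y,k):\ \delta_v-\operatorname{dist}(y,v)\ge\phi(y)-w\}.$$

**Lemma 2.2** (cf. [MPX13, EN17])**.** *For every $y$, $\mathbb E|\Lambda_w(y)|\le e^{\beta w}$. With probability at least $19/20$, the following hold for all $x,y,w$. If $x,y$ are far, then $c(x)\notin\Lambda_w(y)$. If they are close and $w\ge1+\phi(y)-\phi(x)$, then $c(x)\in\Lambda_w(y)$.*

*Proof.* For every real $t$ we have $\Pr[\delta_v\ge t-w]\le e^{\beta w}\Pr[\delta_v>t]$. Conditioning on the other shifts gives $\Pr[v\in\Lambda_w(y)]\le e^{\beta w}\Pr[v=c(y)]$. Summing over $v$ proves the first claim.

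With probability at least $1-ne^{-\beta k}=19/20$, all shifts are less than $k$. Since $\phi\ge0$, we then have $\operatorname{dist}(x,c(x))\le k-1$ for every $x$. So $c(x)\in\Lambda_w(y)$ implies $\operatorname{dist}(x,y)\le2k-1$. If $x,y$ are close, then $c(x)\in B(y,k)$ and $\delta_{c(x)}-\operatorname{dist}(y,c(x))\ge\phi(x)-1$, which proves the last claim. $\square$

*Proof of Theorem 2.1.* For $1\le w\le2$, let $H$ be a public random function from the vertices to a set of size $\lceil20e^{\beta w}\rceil$. A value of $H$ takes $wL+O(1)$ bits. Say that the *test from $x$ to $y$* passes if $H(c(x))\in H(\Lambda_w(y))$.

The probability that a test passes although $c(x)\notin\Lambda_w(y)$ is at most $1/20$. So a far pair passes in at least one direction with probability at most $3/20$. It remains to make sure that close pairs are tested in a suitable direction.

**Two-way protocol.** Let $M=\lceil L\rceil$ and $w=1+1/M$. Alice sends $\lfloor M\phi(x)\rfloor$ modulo $2M+1$. For a close pair, this integer differs from $\lfloor M\phi(y)\rfloor$ by at most $M$, so Bob can determine and announce which is larger.

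The players run the test from the point with the larger integer to the other point, breaking ties arbitrarily. If the first point is $x$, then $\phi(y)-\phi(x)<1/M$, so Lemma 2.2 applies. The other case is symmetric. The cost is $L+O(\log(L+2))$.

**Sketching protocols.** With $w=2$, the test from $x$ to $y$ is suitable for every close pair. It is a one-way protocol of cost $2L+O(1)$. A referee can run it if Bob sends his whole point, which gives the first bound.

With $w=1$, at least one direction is suitable. Each player sends the hash of their center $c(\cdot)$ and the indicator vector of $H(\Lambda_1(\cdot))$. The referee accepts if either test passes. This costs $O(e^\beta)=O(n^{1/k})$ bits.

**One-way protocol.** Put $j=\lfloor k/2\rfloor+1$. If $k=1$, Alice sends her point. If $k>L$, the protocol of cost $2L+O(1)$ suffices, because $2L-\frac{\log n}{j}\le\frac{4L}{k+2}<4$. In the remaining case it is enough to achieve cost $\frac{\log n}{j}+O(\log j)$.

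Let $\Delta=n^{1/j}$. Start with $A_1=\emptyset$, and call a vertex *uncovered* if its distance to $A_1$ exceeds 1. While some ball $B(u,1)$ contains more than $\Delta$ uncovered vertices, add $u$ to $A_1$. At the end, $|A_1|\le n/\Delta$. For $1\le i\le j-2$, form $A_{i+1}$ by keeping each element of $A_i$ independently with probability $1/\Delta$. Then $\mathbb E|A_{j-1}|\le\Delta$.

Let $\Gamma_0(y)$ be the set of uncovered vertices in $B(y,1)$. For $i\ge1$, let $\Gamma_i(y)=A_i\cap B(y,2i)$.

If $x$ is uncovered, Alice sets $i=0$ and $v=x$. Otherwise she takes the largest $i\le j-1$ such that $B(x,2i-1)$ meets $A_i$, and a vertex $v$ in this intersection. She sends $i$ and a random hash of $v$ with $\lceil400j\Delta\rceil$ possible values. Bob accepts if $|\Gamma_i(y)|\le20j\Delta$ and some member of $\Gamma_i(y)$ has that hash.

If $v\in\Gamma_i(y)$, then $\operatorname{dist}(x,y)\le4j-5\le2k-1$. So a far pair is accepted with probability at most $1/20$.

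For a close pair we have $v\in\Gamma_i(y)$, so Bob errs only if the list is too long. This cannot happen for $i=0$. The list $\Gamma_{j-1}(y)$ is too long with probability at most $1/(20j)$, by Markov's inequality. If $1\le i<j-1$, maximality gives $\operatorname{dist}(x,A_{i+1})>2i+1$, so $\Gamma_i(y)$ misses $A_{i+1}$. For each fixed $i$, the probability that $\Gamma_i(y)$ is too long and misses $A_{i+1}$ is at most $e^{-20j}$. The total error is below $1/10$. $\square$

## 3 Hard Metrics for Two-Way and One-Way Protocols

**Theorem 3.1.** *For all $n\ge2$ and $\alpha\ge1$, $\ R^{\leftrightarrow}(n,\alpha)\ge L-O(\log(L+2))$.*

**Theorem 3.2.** *For all $n\ge2$ and $\alpha\ge1$, $\ R^{\to}(n,\alpha)\ge\frac{2\log n}{k+2}-O(L^{6/7})$.*

Both statements are trivial for bounded $L$, so we assume that $L$ exceeds a large absolute constant. Both proofs use the groups in the next proposition, which is proved in Appendix B. Part (d) is needed only for Theorem 3.2. For a multiset $S$ in a finite group $Z$, let $Tg(z)=\mathbb E_{s\in S}\,g(sz)$.

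**Proposition 3.3.** *There is a constant $d_0$ such that for all integers $d\ge d_0$ and $K\ge1$ there exist a finite group $Z$, a multiset $S$ in $Z$, and an element $h\in Z$ with the following properties.*

*(a) $|Z|\le2^{K(d+1)+1}$ and $|S|\le2^{d+1}$.*

*(b) $\|Tg\|_2\le\lambda\|g\|_2$ for every $g$ of mean zero, where $\lambda=2d^4\,2^{-d/2}$.*

*(c) For $0\le i\le K$, the element $h$ is not a product, in any order, of $i$ elements of $S$ and $i$ elements of $S^{-1}$.*

*(d) For every $1\le m<d$ there is a random map $\omega$ from the subsets of $[m]$ to $Z$, called a cube, that always satisfies $\omega(I\cup\{t\})\in S\,\omega(I)$ for $t\notin I$. Moreover, for each fixed $I$, the law of $(\omega(I\triangle[t]))_{t=0}^m$ is pointwise at most $2^{m^2+1}$ times the law of the following walk. The start $z_0$ is uniform, $z_t=s_tz_{t-1}$ for $t\notin I$, and $z_t=s_t^{-1}z_{t-1}$ for $t\in I$. The $s_t$ are uniform in $S$, and all choices are independent.*

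### 3.1 Two-Way Protocols

*Proof of Theorem 3.1.* Apply Proposition 3.3 with $K=k$ and $d=\lfloor L\rfloor-3$, so that $2|Z|\le n$. Form a bipartite graph on two copies of $Z$, joining each left vertex $x$ to the right vertices $sx$, for $s\in S$. For uniform $x$ and $s$, let $\mu_1$ be the law of $(x,sx)$ and let $\mu_0$ be the law of $(x,hsx)$.

The pairs from $\mu_1$ are edges. A path of length $2i-1$ from $x$ to $hsx$ would express $hs$ as a product of $i$ elements of $S$ and $i-1$ elements of $S^{-1}$. By (c), this forces $i>k$. So the pairs from $\mu_0$ are at distance at least $2k+1$.

For a rectangle $A\times B$, put $g(y)=1_B(y)-1_B(hy)$. This function has mean zero, and $\|g\|_2^2\le2\rho(B)$. By (b),
$$\mu_1(A\times B)-\mu_0(A\times B)=\langle1_A,Tg\rangle\le\lambda\sqrt{2\rho(A)\rho(B)}.$$

Given a protocol of cost $c$, fix its coins so that its acceptance probability under $\mu_1$ exceeds that under $\mu_0$ by at least $1/3$. After one more bit announces the output, the accepted pairs form at most $2^{c+1}$ disjoint rectangles. Their areas $\rho(A)\rho(B)$ sum to at most 1. By Cauchy–Schwarz, $1/3\le\lambda\sqrt{2^{c+2}}$. Hence
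$$c\ge2\log(1/\lambda)-O(1)=L-O(\log L).\qquad\square$$

### 3.2 One-Way Protocols

Alice will now hold a list of perturbed vertices of a cube. Bob will hold either one of them or its translate by $h$. Two typical vertices of an $m$-dimensional cube are only $m/2$ steps apart, and this controls distances in our graph. Yet the cube contains random walks of $m$ steps, and this controls what Alice can tell Bob. The ratio between these two lengths gives the extra factor of two.

**Parameters.** Set
$$b=\lfloor L^{1/7}\rfloor,\quad w=b^2,\quad m=b^3,\quad d=\Big\lfloor\frac{4\log n}{(k+2)m}\Big\rfloor-120b^3,\quad K=\Big\lfloor k\Big(\frac m4+4w\Big)\Big\rfloor.$$
Since $\frac43L\le\frac{4\log n}{k+2}\le4L$, we have $b^4\le d\le5b^4$. Take $Z,S,h,\lambda$ from Proposition 3.3, and set
$$\theta=\frac1{18},\qquad D=\frac{2md}{\theta^2},\qquad\delta=2^{m^2+b+3}\lambda^m.$$
Then $\delta<1$, and
$$md/2-O(b^6)\le\log(1/\delta)\le md/2.\tag{1}$$

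**Random tuples.** Let $Y=Z\times\{0,\dots,m\}$, and call the second coordinate the *level*. A random tuple $(y_1,\dots,y_D)\in Y^D$ is drawn as follows. First draw an $m$-dimensional cube $\omega$. Then, independently for each $a\in[D]$, draw a uniform set $I_a\subseteq[m]$ and a product $\nu_a$ of $3w$ independent uniform elements of $S$. Put
$$y_a=(\nu_a\,\omega(I_a),\ |I_a|).$$

**Lemma 3.4.** *If $g:Y\to[-1,1]$ has mean zero on every level, then $\Pr[\frac1D\sum_ag(y_a)>3\theta]\le\delta$.*

*Proof.* Write $g_l=g(\cdot,l)$, and define
$$W=\{z:\ T^{3w}g_l(z)>\theta\text{ for some }l\},\qquad W^+=(S\cup S^{-1}\cup\{1\})^w\,W.$$
By (b) and Chebyshev's inequality, $\rho(W)\le(m+1)\theta^{-2}\lambda^{6w}$. Since $\lambda^{-5}\ge2^{2d}$ for large $d$,
$$\rho(W^+)\le2^{(d+3)w}(m+1)\theta^{-2}\lambda^{6w}\le\lambda^w.\tag{2}$$

Call $\omega$ *bad* if $\omega(I)\in W$ for more than a $\theta$ fraction of the sets $I$. Conditioned on a cube that is not bad, the values $g(y_a)$ are independent and have expectation at most $2\theta$. By Hoeffding's inequality, their average exceeds $3\theta$ with probability at most $e^{-\theta^2D/2}=e^{-md}\le\lambda^m$.

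It remains to bound the probability of a bad cube. We use the standard concentration bound for the Hamming cube: if a subset of $\{0,1\}^m$ has density at least $\theta$, then the fraction of points at distance more than $w$ from it is at most $\theta^{-1}e^{-w^2/m}$. Here this fraction is at most $\theta^{-1}e^{-b}\le\frac1{2(b+1)}$.

Consequently a bad cube maps all but a $\frac1{2(b+1)}$ fraction of the sets into $W^+$. For uniform $I$, each of the $b+1$ sets $I\triangle[tw]$, $0\le t\le b$, is uniform. So with probability at least $1/2$, a bad cube maps all of them into $W^+$. By (d),
$$\Pr[\omega\text{ is bad}]\le2\cdot2^{m^2+1}\max_I\Pr[z_0,z_w,z_{2w},\dots,z_{bw}\in W^+],\tag{3}$$
where $(z_t)$ is the walk associated with $I$.

We bound the last probability by the usual expander-walk argument (cf. [AKS87]). Let $\Pi$ be multiplication by $1_{W^+}$, and let $J$ be the projection onto constant functions. The transition operator $Q_t$ from time $(t-1)w$ to time $tw$ is a product of $w$ factors, each equal to $T$ or $T^*$. Hence $\|Q_t-J\|\le\lambda^w$, and (2) gives
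$$\|\Pi Q_t\Pi\|\le\rho(W^+)+\lambda^w\le2\lambda^w.$$
The probability in (3) equals $\langle1,\Pi Q_1\Pi\cdots Q_b\Pi1\rangle$, which is at most $2^b\lambda^m$. Altogether, the probability in the lemma is at most $(2^{m^2+b+2}+1)\lambda^m\le\delta$. $\square$

*Proof of Theorem 3.2.* **The graph.** Call a draw *tight* if $|I_a\setminus I_{a'}|\le m/4+w$ for all $a,a'$. By Hoeffding's inequality, a draw fails to be tight with probability at most $D^2e^{-2b}$. This is at most $1/2$, because $D=O(b^7)$. Conditioned on tightness, Lemma 3.4 therefore holds with $2\delta$ in place of $\delta$.

Draw $N=\lceil|Y|/\delta\rceil$ independent tight tuples. For $y=(z,l)$, write $hy=(hz,l)$. For $A\subseteq Y$, the function $g_A(y)=1_A(y)-1_A(hy)$ has mean zero on every level. Say that $A$ *serves* a tuple if $\frac1D\sum_ag_A(y_a)>3\theta$.

A fixed set $A$ serves at most $2\delta N$ tuples in expectation. By the Chernoff bound, it serves more than $12\delta N$ with probability at most $2^{-12\delta N}\le2^{-12|Y|}$. By a union bound, we can fix the tuples so that every $A\subseteq Y$ serves at most $12\delta N$ of them.

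Our graph is bipartite. It has one left vertex for each of the $N$ tuples, its right side is $Y$, and each tuple is joined to its entries. It has at most $3|Y|/\delta$ vertices. By (a) and (1), the logarithm of this number is at most
$$K(d+1)+\frac{md}2+\log(6(m+1))\ \le\ \frac{k+2}4\,md+26kb^6\ \le\ \log n.$$

**Far pairs.** We claim that every tuple $X=(y_1,\dots,y_D)$ is at distance at least $2k+1$ from every $hy_a$. Otherwise, since the distance is odd, there is a walk $y_a,X,\dots,hy_a$ that passes through at most $k$ tuples.

Consider one passage through a tuple, from its $u$th entry to its $v$th entry. It multiplies the $Z$-coordinate on the left by $\nu_v\,\omega(I_v)\,\omega(I_u)^{-1}\nu_u^{-1}$. This is a product of $3w+|I_v\setminus I_u|$ elements of $S$ and $3w+|I_u\setminus I_v|$ elements of $S^{-1}$. Both counts are at most $m/4+4w$, and their difference is the change in level.

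The walk ends at its starting level. It therefore expresses $h$ as a product of $i$ elements of $S$ and $i$ elements of $S^{-1}$, for some $i\le K$. This contradicts (c).

**Communication.** Give Alice a uniform one of the $N$ tuples, and choose $a\in[D]$ uniformly. Bob receives $y_a$ in the close distribution and $hy_a$ in the far distribution. Given a one-way protocol of cost $c$, fix its coins so that the acceptance probability in the first case exceeds that in the second by at least $1/3$.

Each message determines the set $A\subseteq Y$ of inputs on which Bob accepts. A tuple with this message contributes $\frac1D\sum_ag_A(y_a)$ to the difference. At most $2^c\cdot12\delta N$ tuples are served by the set of their own message. Hence
$$\tfrac13\le3\theta+12\delta\,2^c,$$
so $2^c\ge\frac1{72\delta}$. By (1), $c\ge md/2-O(b^6)=\frac{2\log n}{k+2}-O(L^{6/7})$. $\square$

## 4 Hard Metrics for Sketching

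In a one-way protocol, Bob interprets the message using his own point. A referee has only a table indexed by the two messages. If the messages are short, this table is too small to describe the metric.

**Theorem 4.1.** *For all $n\ge2$ and $\alpha\ge1$,*
$$R^{\parallel}(n,\alpha)\ge\min\Big\{\frac{n^{1/(2k)}}{1200},\ \log n+\frac L2-10\Big\}.$$

If $k\le\frac{\log n}{3\log\log n}$, then $n^{1/(2k)}\ge(\log n)^{3/2}$. For large $n$ the minimum is then the second term, and Theorem 2.1 gives $R^{\parallel}(n,\alpha)=\log n+\Theta(L)$. For the largest such $k$, every $n$-point metric has a one-way protocol of cost $O(\log\log n)$. This is the exponential separation stated in the introduction.

*Proof of Theorem 4.1.* Take a random graph on $n$ vertices with edge probability $\frac12n^{1/(2k)-1}$. Its expected number of edges is at least $\frac18n^{1+1/(2k)}$. Its expected number of cycles of length at most $2k$ is at most $\sum_{i\ge3}\frac{2^{-i}n}{2i}\le\frac n{24}$.

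Delete an edge from each such cycle, and pass to a bipartite subgraph with at least half of the remaining edges. For some outcome, this leaves a bipartite graph of girth at least $2k+2$ whose edge set satisfies $|E|\ge\frac1{24}n^{1+1/(2k)}$.

Each $F\subseteq E$ defines a graph in which the pairs in $F$ are edges and the pairs in $E\setminus F$ are at distance at least $2k+1$. Let $s=R^{\parallel}(n,\alpha)$. By fixing coins, we obtain for each $F$ a deterministic sketching protocol of cost $s$ that decides membership in $F$ correctly on at least two thirds of $E$. Here Alice holds the left endpoint and Bob holds the right endpoint.

Such a protocol is specified by the division of the $s$ bits between the players, the message of each vertex, and the referee's table. So there are at most $(s+1)2^{sn}2^{2^s}$ protocols. Each works for at most $\sum_{i\le|E|/3}\binom{|E|}{i}\le2^{0.92|E|}$ sets $F$. Therefore
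$$2sn+2^s\ge0.08|E|\ge\frac{n^{1+1/(2k)}}{300}.$$
One of the two terms on the left is at least half of the right side, and the theorem follows. $\square$

## References

[AK08] A. Andoni and R. Krauthgamer. Distance estimation protocols for general metrics. Manuscript, 2008.

[AKS87] M. Ajtai, J. Komlós, and E. Szemerédi. Deterministic simulation in LOGSPACE. *STOC*, 1987.

[BC62] R. C. Bose and S. Chowla. Theorems in the additive theory of numbers. *Comment. Math. Helv.*, 37, 1962.

[BJKS02] Z. Bar-Yossef, T. S. Jayram, R. Kumar, and D. Sivakumar. Information theory methods in communication complexity. *CCC*, 2002.

[BR17] A. I. Badulescu and Ph. Roche. Global Jacquet–Langlands correspondence for division algebras in characteristic $p$. *IMRN*, 2017. arXiv:1302.5289.

[Chu89] F. R. K. Chung. Diameters and eigenvalues. *J. Amer. Math. Soc.*, 2, 1989.

[EHK22] L. Esperet, N. Harms, and A. Kupavskii. Sketching distances in monotone graph classes. *APPROX/RANDOM*, 2022. arXiv:2202.09253.

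[EN17] M. Elkin and O. Neiman. Efficient algorithms for constructing very sparse spanners and emulators. *SODA*, 2017.

[Erd64] P. Erdős. Extremal problems in graph theory. In *Theory of Graphs and its Applications*, 1964.

[Ing37] A. E. Ingham. On the difference between consecutive primes. *Quart. J. Math.*, 8, 1937.

[LM07] A. Lubotzky and R. Meshulam. A Moore bound for simplicial complexes. *Bull. London Math. Soc.*, 39, 2007.

[LSV05a] A. Lubotzky, B. Samuels, and U. Vishne. Ramanujan complexes of type $\tilde A_d$. *Israel J. Math.*, 149, 2005. arXiv:math/0406208.

[LSV05b] A. Lubotzky, B. Samuels, and U. Vishne. Explicit constructions of Ramanujan complexes of type $\tilde A_d$. *European J. Combin.*, 26, 2005. arXiv:math/0406217.

[LUW95] F. Lazebnik, V. A. Ustimenko, and A. J. Woldar. A new series of dense graphs of high girth. *Bull. Amer. Math. Soc.*, 32, 1995.

[Mat96] J. Matoušek. On the distortion required for embedding finite metric spaces into normed spaces. *Israel J. Math.*, 93, 1996.

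[MPX13] G. L. Miller, R. Peng, and S. C. Xu. Parallel graph decompositions using random shifts. *SPAA*, 2013.

[Ore33] O. Ore. On a special class of polynomials. *Trans. Amer. Math. Soc.*, 35, 1933.

[Sar15] N. T. Sardari. Diameter of Ramanujan graphs and random Cayley graphs. arXiv:1511.09340.

[TZ01] M. Thorup and U. Zwick. Compact routing schemes. *SPAA*, 2001.

[TZ05] M. Thorup and U. Zwick. Approximate distance oracles. *J. ACM*, 52, 2005.

[Wei48] A. Weil. On some exponential sums. *Proc. Nat. Acad. Sci. USA*, 34, 1948.

[Wen91] R. Wenger. Extremal graphs with no $C^4$'s, $C^6$'s, or $C^{10}$'s. *J. Combin. Theory Ser. B*, 52, 1991.

## A Open Problems and Discussion

1. *What is the one-way leading constant for fixed odd $k\ge3$?* Our bounds place it between $\frac2{k+2}$ and $\frac2{k+1}$. For $k=1$, Theorem 3.1 shows that the upper value is correct.

2. *What is the sketching exponent when $n^{1/k}\le\log n$?* The complexity is between $\Omega(n^{1/(2k)})$ and $O(n^{1/k})$. Denser graphs of high girth improve the counting argument of Section 4. We do not know how to reach $n^{1/k}$ without them.

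## B Proofs from Section 3

We prove Proposition 3.3, using one construction for small $K$ and another for large $K$. Throughout, $d$ is sufficiently large.

### B.1 The Case $K\le d^4$

Choose a prime $p$ with $2^d\le p\le2^{d+1}$, so that $p>K$. Let $\chi$ be the Legendre symbol modulo $p$. For $t\ne0$, define $\epsilon(t)\in\mathbb Z_2$ by $\chi(t)=(-1)^{\epsilon(t)}$. In additive notation, set
$$Z=\mathbb F_p^K\times\mathbb Z_2,\qquad S=\{(t,t^2,\dots,t^K,\epsilon(t)):t\in\mathbb F_p^\times\},\qquad h=(0,\dots,0,1).$$
Property (a) is immediate.

**Property (b).** Weil's bounds [Wei48] state that if $P\in\mathbb F_p[t]$ and $1\le\deg P\le K<p$, then
$$\Big|\sum_{t\in\mathbb F_p}e^{2\pi iP(t)/p}\Big|\le(K-1)\sqrt p,\qquad\Big|\sum_{t\in\mathbb F_p}\chi(t)e^{2\pi iP(t)/p}\Big|\le K\sqrt p.$$
Also, $\sum_t\chi(t)=0$. The characters of $Z$ diagonalize $T$. The eigenvalue of a nontrivial character is one of these sums, with the term $t=0$ omitted, divided by $p-1$. Its absolute value is at most $K\sqrt p/(p-1)\le\lambda$.

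**Property (c).** Suppose that $h$ is the sum of the generators with parameters $t_1,\dots,t_i$ minus the sum of those with parameters $t'_1,\dots,t'_i$, where $i\le K$. The two lists have the same first $i$ power sums. Since $p>i$, Newton's identities show that they are equal as multisets. The last coordinate of the difference is then 0, a contradiction.

**Property (d).** Let $\omega(I)=x+\sum_{t\in I}s_t$, where $x\in Z$ and $s_1,\dots,s_m\in S$ are independent and uniform. For fixed $I$, the point $\omega(I)$ is uniform and independent of the $s_t$. So the sequence in (d) has exactly the law of the walk.

### B.2 The Case $K>d^4$

Let $\mathbb F=\mathbb F_{2^d}$. Let $\mathcal R$ be the ring of polynomials in $\tau$ over $\mathbb F$, with multiplication rule $\tau a=a^2\tau$. Degrees and constant terms refer to $\tau$. Put
$$S=\{1+a\tau:\ a\in\mathbb F^\times\}.$$
The element $\tau^d$ is central. If $f\in\mathbb F_2[t]$ is irreducible of degree $p\ge2$, then $\overline{\mathcal R}=\mathcal R/(f(\tau^d))$ is a central simple algebra of degree $d$ over $\mathbb F_{2^p}$. It is therefore isomorphic to the matrix algebra $M_d(\mathbb F_{2^p})$.

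**Theorem B.1** ([LSV05b, Theorems 6.2 and 6.6])**.** *The elements of $S$ are invertible in $\overline{\mathcal R}$. Modulo scalars, they generate a group $Z$ with $\mathrm{PSL}_d(\mathbb F_{2^p})\le Z\le\mathrm{PGL}_d(\mathbb F_{2^p})$. The operator $|S|\,T$ on functions on $Z$ is normal. Each of its eigenvalues has absolute value either equal to $|S|$ or at most $d\,2^{(d-1)/2}$.*

In the notation of [LSV05b], we take $q=2$, $z=\tau^{-1}$, $1+y=\tau^{-d}$, and $\phi$ the inverse of the Frobenius map. Then $S$ is the set of generators $b_u$, and $|S|\,T$ is unitarily equivalent to the first Hecke operator. The eigenvalue estimate is the Ramanujan bound for that operator [LSV05a]. The Jacquet–Langlands correspondence assumed in those papers was proved in [BR17].

**Properties (a) and (b).** By Ingham's theorem [Ing37], the interval $(x,x+x^{2/3}]$ contains a prime for all large $x$. Since $K/d>d^3$, we may choose $p$ to be a prime with
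$$\frac Kd<p\le\frac Kd\Big(1+\frac1d\Big).$$
Take $Z$ from Theorem B.1, and regard $S$ as a multiset in $Z$. Then $|Z|\le2^{pd^2}\le2^{K(d+1)}$, which gives (a).

Every prime factor of $2^p-1$ is congruent to 1 modulo $p$, and so exceeds $d$. Hence $\gcd(d,2^p-1)=1$. It follows that $Z=\mathrm{PGL}_d(\mathbb F_{2^p})=\mathrm{PSL}_d(\mathbb F_{2^p})$, a nonabelian simple group.

Suppose that $Tg=\zeta g$ with $g\ne0$ and $|\zeta|=1$. Strict convexity of the 2-norm gives $g(sz)=\zeta g(z)$ for all $s\in S$ and $z\in Z$. So $g$ spans a one-dimensional representation of $Z$. That representation must be trivial, and hence $g$ is constant. On functions of mean zero, $T$ therefore has norm at most $d\,2^{(d-1)/2}/(2^d-1)\le\lambda$.

**Subspace polynomials.** Following Ore [Ore33], identify $\mathcal R$ with the ring of additive polynomials in $X$ under composition, with $\tau^i$ corresponding to $X^{2^i}$. For an $\mathbb F_2$-subspace $U\subseteq\mathbb F$, let
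$$P_U=X\prod_{u\in U\setminus\{0\}}(1+X/u).$$
This is an element of $\mathcal R$ with degree $\dim U$ and constant term 1. For $v\notin U$,
$$P_{U+\langle v\rangle}=\big(1+P_U(v)^{-1}\tau\big)P_U\ \in\ S\,P_U.\tag{4}$$
These facts follow by induction on $\dim U$, comparing roots and the coefficient of $X$ on the two sides of (4).

The elements of $S$ are exactly the polynomials $P_{\langle v\rangle}$ with $v\ne0$. Applying (4) to a two-dimensional subspace shows that any distinct $s,s'\in S$ satisfy $us=u's'$ for some $u,u'\in S$. Thus
$$s\,s'^{-1}=u^{-1}u'.\tag{5}$$
For $s=s'$, this holds with any $u=u'$.

**Property (c).** Choose $h\in\mathbb F\setminus\{0,1\}$, and use the same letter for its image in $Z$. Let $W\in\overline{\mathcal R}$ be a product of $i$ elements of $S$ and $i$ inverses, where $i\le K$. Suppose that $W=h$ in $Z$. Then $W=\xi h$ in $\overline{\mathcal R}$ for some scalar $\xi\in\mathbb F_{2^p}^\times$.

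All elements of $S$ are conjugate, since $1+a\tau=a^{-1}(1+\tau)a$. So $\det W=1$. The element $\tau$ is invertible in $\overline{\mathcal R}$ and $\tau h\tau^{-1}=h^2$, so $\det h=1$. Therefore $\xi^d=1$, and $\gcd(d,2^p-1)=1$ gives $\xi=1$.

Using (5), move all inverse factors of $W$ to the left. This gives $W=P^{-1}Q$, where $P$ and $Q$ are each products of $i$ elements of $S$. So the polynomial $Q-Ph\in\mathcal R$ is a multiple of $f(\tau^d)$. Its degree is at most $K<dp$, so it is zero. But its constant term is $1-h\ne0$, a contradiction.

**Property (d).** Choose $x\in Z$ uniformly. Independently, choose a uniform tuple $(v_1,\dots,v_m)$ of $\mathbb F_2$-linearly independent elements of $\mathbb F$. Let $U_I$ be the span of $\{v_t:t\in I\}$, and set $\omega(I)=P_{U_I}\,x$. By (4), $\omega(I\cup\{t\})\in S\,\omega(I)$ for $t\notin I$.

Since $m<d$, the number of independent tuples is
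$$2^{dm}\prod_{i=0}^{m-1}(1-2^{i-d})\ge2^{dm-1}.$$
So each outcome $(x,v_1,\dots,v_m)$ has probability at most $2/(|Z||S|^m)$.

Fix $I$. Through (4), an outcome determines the starting point $\omega(I)$ and the generators $s_1,\dots,s_m$ used along the sequence $\omega(I\triangle[t])$. It suffices to show that each value of $(\omega(I),s_1,\dots,s_m)$ comes from at most $2^{m^2}$ outcomes.

Write $U=U_I$ and $U'=U_{[m]\setminus I}$. We work in the ring of power series in $\tau$, where polynomials with constant term 1 are invertible. The generators determine
$$F=s_m^{\pm1}\cdots s_1^{\pm1}=P_{U'}P_U^{-1},$$
where the signs depend only on $I$. We claim that $F$ determines $U$ and $U'$.

By the division algorithm, the left ideal $\mathcal RP_U+\mathcal RP_{U'}$ has a single generator $G$. Its constant term is nonzero, so $G$ is separable as a polynomial in $X$. All its roots lie in $U\cap U'=\{0\}$. Hence $G$ has degree zero, and $AP_U+BP_{U'}=1$ for some $A,B\in\mathcal R$. Equivalently, $P_U^{-1}=A+BF$.

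If another tuple, with subspaces $V$ and $V'$, gives the same $F$, then
$$P_U^{-1}P_V=AP_V+BP_{V'}\in\mathcal R.$$
Both $P_U$ and $P_V$ have degree $|I|$ and constant term 1, so $P_V=P_U$. Then $P_{V'}=P_{U'}$ as well, which proves the claim.

The generators thus determine the $m$-dimensional space $U+U'$, which contains every $v_t$. This leaves at most $2^{m^2}$ tuples. For each of them, $\omega(I)$ determines $x$. This proves (d) and completes the proof of Proposition 3.3. $\square$
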